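# A Sharp Exponent Threshold for List Decoding and the Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies a single-letter threshold $\Theta(\rho)$, $\rho>0$, for every discrete memoryless channel with finite alphabets. Once the exponent of a code's maximal error probability exceeds $\Theta(\rho)$ by a fixed margin, that probability decays at least as the inverse $\rho$-th power of the list size, up to a constant independent of the code and its length. The threshold cannot be lowered. If maximum-likelihood decoding meets this condition for $\rho=1$, the union bound is tight up to a constant, and likewise for every fixed list size. As an application, consider any binary-input channel, symmetric or not, with Bhattacharyya parameter in $(0,1)$. Its reliability function equals that of the binary symmetric channel of the same cutoff rate up to the critical rate of the latter, and equals its own random-coding exponent at higher rates.

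## I. Introduction

The classical bounds on the error probability of a discrete memoryless channel (DMC) $W(y|x)$, $x\in\mathcal X$, $y\in\mathcal Y$, are built from Gallager's function

$$E_0(\rho)\triangleq\max_Q\;-\log\sum_y\Bigl(\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}\Bigr)^{1+\rho}.\tag{1}$$

Guillén i Fàbregas, Land and Martinez [1] proved that, among binary-input memoryless symmetric (BIMS) channels of a given capacity, $E_0$ is smallest for the binary symmetric channel (BSC) and largest for the binary erasure channel (BEC). They asked whether the actual error probability has the same extremes. A more basic question is how much $E_0$ reveals about that probability. The random-coding exponent $E_{\rm r}(R)$ and the sphere-packing exponent $E_{\rm sp}(R)$ meet only from the critical rate upwards [2], [3], and they do not give the error probability of an individual code.

For individual codes the standard tool is the union bound. Its accuracy on the BSC was studied by Litsyn [4], Barg and McGregor [5], Barg [6] and Burnashev [7], [8], who bounded the overlaps of pairwise error events in Hamming space. These works show that $E_{\rm r}(R)$ remains exact for the BSC on an interval below the critical rate.

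We assume finite alphabets and use natural logarithms. A code consists of words $\mathbf x_1,\dots,\mathbf x_M\in\mathcal X^n$, with repetitions allowed. A list-$K$ decoder assigns to each output $\mathbf y$ a set $\mathcal L(\mathbf y)$ of at most $K$ messages. We denote by $\varepsilon(K)$ the smallest maximal error probability of such decoders for the given code. With equiprobable messages, let $N$ be the number of other messages that are at least as likely as the transmitted one. The union bound for list size $K$ is

$$B_K\triangleq\mathbb E\binom NK .\tag{2}$$

Thus $B_1$ is the usual sum of pairwise error probabilities, with ties counted as errors.

In this paper, we find for every DMC the exact exponent of $\varepsilon(K)$ beyond which enlarging the list must reduce the error probability of every code by a prescribed power law. The same thresholds govern the tightness of $B_K$. For binary-input channels with Bhattacharyya parameter in $(0,1)$, it follows that $E_0$ determines the reliability function at all positive rates. At low rates this is a reduction to the BSC, whose reliability function remains unknown there.

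## II. Error Probability as a Function of the List Size

Fix $\rho>0$ and put $s=1/(1+\rho)$ and $f_a(y)=W(y|a)^s$. For an input distribution $Q$, let $q(y)=\sum_aQ(a)f_a(y)$, and define a distribution $P$ and a channel $V$ by

$$P(a)V(y|a)=\frac{Q(a)f_a(y)q(y)^\rho}{\sum_{y'}q(y')^{1+\rho}}.\tag{3}$$

With the usual notation for divergence and mutual information [9], our threshold is

$$\Theta(\rho)\triangleq\max_QD(V\|W|P).\tag{4}$$

For $g\ge0$, let $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb E[g]\log\mathbb E[g]$, and write $\operatorname{Ent}_a$ when the underlying distribution is $W(\cdot|a)$. Substitution gives

$$D(V\|W|P)=\frac{\sum_aQ(a)\operatorname{Ent}_a\bigl((q/f_a)^\rho\bigr)}{\sum_yq(y)^{1+\rho}}.\tag{5}$$

This expression is jointly continuous in $Q$ and $\rho$, so $\Theta$ is continuous.

For each $a$, $V(y|a)$ is proportional to $W(y|a)^sPV(y)^{1-s}$. Hence, replacing $V$ by another channel $V'$ changes $D(V\|W|P)+\rho I(P,V)$ by $(1+\rho)D(V'\|V|P)-\rho D(PV'\|PV)$. By data processing,

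$$D(V'\|W|P)+\rho I(P,V')\ge D(V\|W|P)+\rho I(P,V)+D(V'\|V|P).\tag{6}$$

In other words, $D(V\|W|P)$ is the height at which the sphere-packing curve of composition $P$ has a supporting line of slope $-\rho$. The next theorem shows that the largest such height constrains every code.

**Theorem 1.** *For any DMC and any $\gamma>0$, the following statements hold.*

1. *For each $\rho>0$ there is a constant $c=c(W,\rho,\gamma)$ such that, for every code of any length $n$ and all integers $L\ge K\ge1$ with $\varepsilon(K)\le e^{-n(\Theta(\rho)+\gamma)}$,*
$$\varepsilon(L)\le c\,(K/L)^\rho\,\varepsilon(K).\tag{7}$$

2. *For each integer $K\ge1$ there is a constant $c=c(W,K,\gamma)$ such that, for every code of any length $n$ and every list-$K$ decoder with maximal error probability at most $e^{-n(\Theta(K)+\gamma)}$, the average error probability $P_e$ satisfies*
$$B_K\le c\,P_e.\tag{8}$$
*If the decoder is maximum-likelihood, then also $P_e\le B_K$.*

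*Conversely, if the threshold $\Theta$ in either statement is positive and $\Theta+\gamma$ is replaced by any number smaller than $\Theta$, that statement fails for every $c$.*

### A. Proof of Theorem 1

The proof applies the entropy method to Gallager's sum, taken over the messages that the decoder rejects. The link between the unrestricted sum and the rank of the transmitted message is due to Arıkan [10]. We use the subadditivity of entropy [11, Ch. 4]: under a product distribution,

$$\operatorname{Ent}(g)\le\sum_{i=1}^n\mathbb E\bigl[\operatorname{Ent}^{(i)}(g)\bigr],\tag{9}$$

where $\operatorname{Ent}^{(i)}$ is computed in coordinate $i$ with the others fixed. Let $\lambda=\log(1/W_{\min})$, where $W_{\min}$ is the smallest positive transition probability.

**Lemma 1.** *There is $c_0=c_0(W,\rho,\gamma)$ such that, for all non-negative vectors $(U_a)_{a\in\mathcal X}$ and $(b(y))_{y\in\mathcal Y}$, the function $T=\sum_aU_af_a+b$ satisfies*

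$$\sum_aU_a\operatorname{Ent}_a\bigl((T/f_a)^\rho\bigr)+\lambda\sum_yT^\rho b\le\Bigl(\Theta(\rho)+\frac\gamma2\Bigr)\sum_yT^{1+\rho}+c_0\sum_yb^{1+\rho}.\tag{10}$$

*Proof:* All terms are continuous and homogeneous of degree $1+\rho$, so we may assume $\sum_aU_a+\sum_yb(y)=1$. The points at which the left side is at least the first term on the right form a compact set. By (4) and (5), none of them has $b=0$. On this set $\sum_yb^{1+\rho}$ is therefore bounded away from zero, while the left side is bounded. ∎

Fix a list-$K$ decoder with maximal error probability at most $e^{-n(\Theta(\rho)+\gamma)}$. Let $p$ be any prior on the messages, and let $P_e(p)$ be the resulting average error probability. Define

$$w_m(\mathbf y)=p(m)W^n(\mathbf y|\mathbf x_m),\qquad T(\mathbf y)=\sum_{m\notin\mathcal L(\mathbf y)}w_m(\mathbf y)^s,\qquad G=\sum_{\mathbf y}T(\mathbf y)^{1+\rho}.$$

We first prove that

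$$G\le c_1K^\rho P_e(p),\qquad c_1=2c_0|\mathcal Y|^\rho/\gamma.\tag{11}$$

Let $g_m(\mathbf y)=(T(\mathbf y)/w_m(\mathbf y)^s)^\rho$ if $m\notin\mathcal L(\mathbf y)$ and $w_m(\mathbf y)>0$, and let $g_m(\mathbf y)=0$ otherwise. Expectations of $g_m$ are taken under $W^n(\cdot|\mathbf x_m)$. Since $w_mg_m=w_m^sT^\rho$ for rejected messages, we have $\sum_mp(m)\mathbb E[g_m]=G$.

Jensen's inequality gives $\operatorname{Ent}(g)\ge\mathbb E[g]\log(1/\Pr[g>0])$. As $g_m$ vanishes unless the decoder errs,

$$\sum_mp(m)\operatorname{Ent}(g_m)\ge n\bigl(\Theta(\rho)+\gamma\bigr)G.\tag{12}$$

To bound the same sum from above, we apply (9). Fix a position $i$ and all outputs other than $y_i$. Call a message *exceptional* if it is listed for some value of $y_i$. There are at most $|\mathcal Y|K$ exceptional messages. Put

$$u_m=\Bigl(p(m)\prod_{j\ne i}W(y_j|x_{m,j})\Bigr)^s.$$

Messages with $u_m=0$ play no role. As a function of $y_i$, we have $T=\sum_aU_af_a+b$. Here $U_a$ is the sum of $u_m$ over non-exceptional messages with $x_{m,i}=a$, and $b$ is the sum of $w_m^s$ over rejected exceptional messages.

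A non-exceptional message with $x_{m,i}=a$ contributes

$$u_m^{1+\rho}\operatorname{Ent}_a(g_m)=u_m\operatorname{Ent}_a\bigl((T/f_a)^\rho\bigr).$$

For exceptional messages we use $\operatorname{Ent}_a(g)\le\lambda\,\mathbb E[g]$, which holds because $g\le\mathbb E[g]/W_{\min}$ on the support of $W(\cdot|a)$. Together they contribute at most $\lambda\sum_{y_i}T^\rho b$. The total contribution is thus at most the left side of (10). Moreover, Hölder's inequality gives

$$b^{1+\rho}\le(|\mathcal Y|K)^\rho\sum_{m\notin\mathcal L(\mathbf y)}w_m(\mathbf y).$$

Summing (10) over the other outputs and over $i$, we obtain

$$\sum_mp(m)\operatorname{Ent}(g_m)\le n\Bigl(\Theta(\rho)+\frac\gamma2\Bigr)G+nc_0(|\mathcal Y|K)^\rho P_e(p).\tag{13}$$

Comparing (12) with (13) and cancelling $n$ proves (11).

We now deduce (7). Add to $\mathcal L(\mathbf y)$ the $J$ rejected messages with the largest $w_m(\mathbf y)$. Every message still rejected has $w_m^s\le T/J$, so the new average error probability is at most

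$$\sum_{\mathbf y}(T/J)^\rho\,T\le c_1(K/J)^\rho\varepsilon(K),$$

if we start from a decoder attaining $\varepsilon(K)$. This holds for every prior. By the minimax theorem, some randomized list-$(K+J)$ decoder satisfies the same bound for every message.

For each $\mathbf y$, retain the messages that this decoder lists with probability at least $1/2$. There are at most $2(K+J)$ of them, and each conditional error probability at most doubles. For $L\ge8K$, the choice $J=\lfloor L/2\rfloor-K\ge L/4$ gives (7). For $L<8K$, it suffices that $c\ge8^\rho$.

To prove (8), choose $\rho>K$ with $\Theta(\rho)\le\Theta(K)+\gamma/2$, and apply (11) with margin $\gamma/2$ and the uniform prior. Fix $\mathbf y$, and let $N_m$ be the value of $N$ when $m$ is sent. If $N_m\ge K$, at least $N_m+1-K$ rejected messages are at least as likely as $m$, so $w_m^s\le T/(N_m+1-K)$. Also, at most $j+1$ messages have $N_m\le j$. Grouping the messages according to $2^k\le N_m+1-K<2^{k+1}$, we find

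$$\sum_mw_m\binom{N_m}K\le T^{1+\rho}\sum_{k\ge0}(K+2^{k+1})^{K+1}\,2^{-k(1+\rho)}.$$

The series converges because $\rho>K$. Summing over $\mathbf y$ and using (11) gives (8). A maximum-likelihood error requires $N\ge K$, whence $P_e\le B_K$.

For the converse we need the counting step of the sphere-packing bound [3], [9].

**Lemma 2.** *Consider codes with $e^{nR+o(n)}$ equiprobable codewords of a common composition tending to $P$. Let $D(V\|W|P)<\infty$ and $I(P,V)<R$. Then there is a set of pairs $(m,\mathbf y)$, all of one joint type and of total probability at least $e^{-nD(V\|W|P)-o(n)}$, in which each $\mathbf y$ that occurs is paired with at least $e^{n(R-I(P,V))-o(n)}$ messages.*

*Proof:* Take joint types compatible with $W$ that tend to $P\times V$. There are $e^{n(R+H(Y|X))+o(n)}$ pairs of this type. They are equiprobable and have total probability $e^{-nD(V\|W|P)+o(n)}$. They involve at most $e^{nH(Y)+o(n)}$ outputs. Discarding the outputs with less than half the average number of partners leaves at least half of the pairs. ∎

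Let $P,V$ attain $\Theta=\Theta(\rho)>0$, and write $I=I(P,V)$. Taking $V'=W$ in (6) shows that $I<H(P)$. For $R\in(I,H(P))$, define

$$E'=\min_{V'}\;D(V'\|W|P)+\rho\,|I(P,V')-R|^+.$$

By (6),

$$E'>\Theta-\rho(R-I),\tag{14}$$

since equality would require both $D(V'\|V|P)=0$ and $I(P,V')\ge R$. For $R$ close to $I$, the exponent $E'$ therefore exceeds any given number below $\Theta$.

For the first statement, let the code be a whole type class, with composition tending to $P$. List the words whose empirical mutual information with $\mathbf y$ is at least $R$. The method of types gives $\varepsilon(K)\le e^{-nE'+o(n)}$ with $K=e^{n(H(P)-R)+o(n)}$. For $L=\lceil e^{n(H(P)-I-\delta)}\rceil$, Lemma 2 gives $\varepsilon(L)\ge e^{-n\Theta-o(n)}$. Then (7) would imply $\Theta\ge E'+\rho(R-I-\delta)$, contradicting (14) for small $\delta>0$.

For the second statement, where $\rho=K$, draw $\lceil e^{nR}\rceil$ independent words from the type class and list the $K$ with the largest empirical mutual information. If the output has conditional type $V'$, an error requires $K$ other words to reach the value attained by the transmitted one. This has probability at most $e^{-nK|I(P,V')-R|^++o(n)}$. After expurgation we obtain codes of rate $R$ with $\varepsilon(K)\le e^{-nE'+o(n)}$. However, Lemma 2 gives $B_K\ge e^{-n(\Theta-K(R-I))-o(n)}$, which is exponentially larger by (14). This completes the proof. ∎

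### B. Applications

Let $E_K(R)$ be the supremum of $\limsup-\frac1n\log P_e$ over sequences of codes with list-$K$ decoders and $\liminf\frac1n\log M\ge R$. Define $U_K(R)$ in the same way, with $B_K$ in place of $P_e$. Then $U_K\le E_K$, and $E(R)\triangleq E_1(R)$ is the reliability function.

For a binary-input channel, the Bhattacharyya parameter and the cutoff rate are

$$Z=\sum_y\sqrt{W(y|0)W(y|1)},\qquad R_0=E_0(1)=\log\frac2{1+Z}.$$

The BSC with parameter $Z$ has reliability function $E^{\rm bsc}(R;Z)$ and critical rate

$$R_{\rm b}(Z)=\log2-h\Bigl(\frac12-\frac12\sqrt{\frac{1-Z}{1+Z}}\Bigr),$$

where $h$ is the binary entropy function. The following lemma, proved in the appendices, shows that the BSC has the largest threshold $\Theta(1)$ for a given $Z$.

**Lemma 3.** *Consider a binary-input DMC with $0<Z<1$.*

1. *We have $\Theta(1)\le R_0-R_{\rm b}(Z)$.*
2. *We have $\Theta(\rho)=E_0(\rho)-\rho E_0'(\rho)$ for $\rho=1$ if the channel is BIMS, and for all $\rho>0$ if it is a BSC.*

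**Theorem 2.**

1. *For any DMC of positive capacity and any integer $K\ge1$, we have $E_K(R)=U_K(R)$ whenever $E_K(R)>\Theta(K)$. This includes the non-empty interval*
$$0<R<\bigl(E_0(K)-\Theta(K)\bigr)/K.\tag{15}$$

2. *For any binary-input DMC with $0<Z<1$,*
$$E(R)=\begin{cases}E^{\rm bsc}(R;Z),&0<R\le R_{\rm b}(Z),\\ E_{\rm r}(R),&R\ge R_{\rm b}(Z).\end{cases}\tag{16}$$
*Moreover, $E(R)=\max\{E_{\rm r}(R),U_1(R)\}$ for all $R>0$, and $U_1$ depends on the channel only through $Z$.*

*Proof:* Removing the worse half of a code makes its maximal error probability at most twice the original average. Thus (8) gives $U_K(R)\ge E_K(R)$ when $E_K(R)>\Theta(K)$. This condition holds on (15) by the list random-coding bound $E_K(R)\ge E_0(K)-KR$ [2, Prob. 5.20].

To see that the interval is non-empty, let $P,V$ attain $\Theta(K)$. Recall that $E_0(\rho)=\max_{P'}\min_{V'}[D(V'\|W|P')+\rho I(P',V')]$ [9, Ch. 10]. With (6), this gives $\Theta(K)+KI(P,V)\le E_0(K)$, which suffices if $I(P,V)>0$. Otherwise, (3) forces $V=W$ on the support of $P$, and $\Theta(K)=0<E_0(K)$.

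Now let the input be binary. The pairwise error probability at Hamming distance $d$ is at most $Z^d$. For two words of the same composition it is at least $(n+1)^{-|\mathcal Y|}Z^d$. Indeed, such words have $d/2$ positions of each kind, $(0,1)$ and $(1,0)$, and they tie whenever the output has the same type on both sets. That event has probability $Z^d$ times the probability that two independent samples of size $d/2$ from $\sqrt{W(y|0)W(y|1)}/Z$ have the same type.

Passing to the largest constant-composition subcode multiplies $B_1$ by at most $n+1$. Hence $U_1(R)$ is the best exponent, at rate $R$, of

$$\frac1M\sum_{m\ne m'}Z^{d(\mathbf x_m,\mathbf x_{m'})}.\tag{17}$$

It therefore depends only on $Z$, and averaging over uniformly drawn codewords gives $U_1(R)\ge R_0-R$.

Let $R\le R_{\rm b}$. Lemma 3 gives $\Theta(1)\le R_0-R\le U_1(R)$, so $E(R)>U_1(R)$ would contradict the first part. Thus $E(R)=U_1(R)$. The same holds for the BSC with parameter $Z$, which proves the first line of (16). Since $R_{\rm b}$ is the critical rate of that BSC,

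$$E(R_{\rm b})=R_0-R_{\rm b}.\tag{18}$$

For $R>R_{\rm b}$ we use the straight-line argument of [3]. By expurgation, it suffices to bound the maximal error probability of codes with rate tending to $R$ and a common composition tending to some $P$. Choose $V$ to minimize $D+|I-R|^+$, where $D=D(V\|W|P)$ and $I=I(P,V)$. The minimum is at most $E_{\rm r}(R)$ [9, Ch. 10].

Take $\alpha\in(0,1)$ with $\alpha I+(1-\alpha)R_{\rm b}<R$. By random selection, there are $\lfloor\alpha n\rfloor$ positions on which a subcode of the same rate has a common composition tending to $P$. Apply Lemma 2 on these positions. The messages paired with a given output are equally likely, and on the remaining positions they form a code of rate greater than $R_{\rm b}$. By (18), the error exponent is at most

$$\alpha D+(1-\alpha)(R_0-R_{\rm b}).$$

If $I\le R$, let $\alpha\to1$, which gives $D\le E_{\rm r}(R)$. If $I>R$, let $\alpha$ approach the solution of $\alpha I+(1-\alpha)R_{\rm b}=R$. The bound then becomes

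$$\alpha(D+I-R)+(1-\alpha)(R_0-R)\le E_{\rm r}(R).$$

Since $E\ge\max\{E_{\rm r},U_1\}$ always holds, the remaining claims follow. ∎

*Extremes of the reliability function:* The sum (17) is non-decreasing in $Z$. Hence, for two binary-input channels with Bhattacharyya parameters in $(0,1)$, an ordering of their $E_0$ functions on $[0,1]$ implies the same ordering of their reliability functions at all positive rates. In particular, the extremes of [1] hold for $E(R)$ at any capacity in $(0,\log 2)$.

Every value between these extremes is attained. Indeed, $U_1(R)$ changes by at most $|\log(Z/Z')|$ when $Z$ is replaced by $Z'$. Thus $E(R)$ varies continuously along the errors-and-erasures channels of fixed capacity that join the BSC to the BEC.

*Exact exponents below the critical rate:* By (16), results for the BSC transfer to all binary-input channels with the same $Z$. For example, [7, Cor. 1] gives $E^{\rm bsc}(R;Z)=R_0-R$ for $Z\ge0.177$ and

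$$h\Bigl(\frac12-\frac{\sqrt Z}{1+Z}\Bigr)\le R\le R_{\rm b}(Z).$$

The BEC with erasure probability $1/2$ has critical rate $1/3$ bit. Theorem 2 determines its reliability function down to about $0.256$ bit, and with [5] or [7] down to about $0.187$ bit.

*Error probability of specific codes:* Consider a linear code with weight distribution $A_d$ on a BIMS channel with $0<Z<1$. Count ties as errors, so that the maximum-likelihood error probability $P_e$ is the same for all codewords. Let $P_d$ be the pairwise error probability at distance $d$. By Lemma 3, $\Theta(1)$ is the value $E_{\rm cr}$ of $E_{\rm r}$ at the critical rate. Theorem 1 then gives, at every length,

$$\min\Bigl\{\frac1c\sum_{d\ge1}A_dP_d,\;e^{-n(E_{\rm cr}+\gamma)}\Bigr\}\le P_e\le\sum_{d\ge1}A_dP_d,$$

where $c$ depends only on the channel and on $\gamma>0$.

*List decoding on the BSC:* Take a BSC with $0<Z<1$ and capacity $C$. By Lemma 3, the right end of (15) is the critical rate $E_0'(K)$ for list size $K$. Hence $E_K=U_K$ at all positive rates below it.

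Exponential lists also admit a sharp statement. If $0<\ell<r<C$, any sequence of codes and list sizes with $\varepsilon(K)\le e^{-nE_{\rm sp}(r)+o(n)}$ satisfies

$$\varepsilon\bigl(\lceil Ke^{n\ell}\rceil\bigr)\le e^{-nE_{\rm sp}(r-\ell)+o(n)},\tag{19}$$

whatever the code rate. To see this, let $-\rho(E)$ be the slope of $E_{\rm sp}$ at height $E$. The function $\rho(E)$ is smooth on $(0,E_{\rm sp}(0))$, and it is the inverse of $\Theta$ by Lemma 3. Letting $\rho\uparrow\rho(E)$ in (7) shows that multiplying the list size by $e^{n\delta}$ raises a guaranteed exponent $E$ to $E+\delta\rho(E)$. These are Euler steps for $dE/d\ell=\rho(E)$, whose solution is $E_{\rm sp}(r-\ell)$. Letting $\delta\to0$ proves (19). The code $\{0,1\}^n$, with Hamming balls as lists, attains equality in the exponent.

*Connection with earlier work:* Isoperimetric methods were applied to decoding by Ahlswede and Dueck [12] and by Tillich and Zémor [13], and our use of (9) belongs to this tradition. The closest predecessor of (8) is Burnashev's additive spectrum bound for the BSC [7], which holds to exponential order and assigns reduced weights to small distances.

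At equal capacity, the ordering of the reliability functions also follows from the more capable order [14] and Şaşoğlu's argument based on Fano's inequality [15]. At equal $Z$, the BEC was recently shown to be the worst BIMS channel for each linear code [16]. Theorem 2 shows that, at rates up to $R_{\rm b}(Z)$, optimal codes have the same exponent on all binary-input channels with that $Z$.

## Appendix A: Proof of the First Part of Lemma 3

Let $\rho=1$. By continuity we may assume $Q(0),Q(1)>0$. With $S=\sum_yq(y)^2$, put

$$A=Q(0)^2/S,\qquad B=Q(1)^2/S,\qquad\kappa=Q(0)Q(1)Z/S.$$

Then

$$A+B=1-2\kappa,\qquad AB=\kappa^2/Z^2,\tag{20}$$

so $\kappa\le\kappa^*\triangleq Z/(2+2Z)$, with equality when $A=B$.

Let $(X,Y)$ have distribution (3), and let $\pi_y=\Pr[X=0|Y=y]$. Direct substitution gives $P(0)=A+\kappa$, $\mathbb E[\pi_Y(1-\pi_Y)]=\kappa$ and

$$\frac{V(y|0)}{W(y|0)}=\frac A{(A+\kappa)\pi_y}.$$

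Together with the analogous identities for input $1$, this yields $D(V\|W|P)=H(X|Y)-\Psi$, where

$$\Psi=(A+\kappa)\log\Bigl(1+\frac\kappa A\Bigr)+(B+\kappa)\log\Bigl(1+\frac\kappa B\Bigr).$$

Define $\eta(\kappa)=h\bigl(\frac12-\frac12\sqrt{1-4\kappa}\bigr)$ and $\chi(\tau)=2\operatorname{artanh}(\tau)/\tau$. The function $\chi$ is even and increasing in $|\tau|$, and $\eta'(\kappa)=\chi(\sqrt{1-4\kappa})$. Thus $\eta$ is concave, and Jensen's inequality gives $H(X|Y)\le\eta(\kappa)$.

It remains to maximize $\eta-\Psi$ subject to (20). For $\kappa<\kappa^*$, put $u=\kappa/A$ and $v=\kappa/B$. Differentiating (20), we have

$$\frac{dA}{d\kappa}=\frac{2(1+v)}{u-v},\qquad\frac{dB}{d\kappa}=-\frac{2(1+u)}{u-v}.$$

The partial derivatives of $\Psi$ with respect to $A$, $B$ and $\kappa$ are $\log(1+u)-u$, $\log(1+v)-v$ and $2+\log(1+u)+\log(1+v)$. Therefore

$$\frac{d\Psi}{d\kappa}=\frac{2+u+v}{u-v}\log\frac{1+u}{1+v}=\chi(\tau),\qquad\tau=\frac{\kappa(B-A)}{2AB+\kappa(A+B)}.$$

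Since $AB\ge\kappa^2$, the denominator of $\tau$ is at least $\kappa$, and $(A-B)^2\le1-4\kappa$. Hence $|\tau|\le\sqrt{1-4\kappa}$, and $\eta-\Psi$ is non-decreasing in $\kappa$. Its value at $\kappa^*$ is $\eta(\kappa^*)-\log(1+Z)=R_0-R_{\rm b}(Z)$. ∎

## Appendix B: Proof of the Second Part of Lemma 3

Label the inputs $a=\pm1$, and let $Q(a)=(1+at)/2$. By symmetry and continuity we may take $0\le t<1$. Denote by $V^0$ the channel (3) for $t=0$. Its divergence from $W$ is the same for both inputs and equals $D^0=E_0(\rho)-\rho E_0'(\rho)$. We must show that $t=0$ attains (4).

Put $\theta=(f_1-f_{-1})/(f_1+f_{-1})$. When $Y\sim V^0(\cdot|a)$, the variable $\xi=a\theta(Y)\in(-1,1]$ has a distribution that does not depend on $a$. Expectations below refer to this distribution.

Up to normalization, $V(\cdot|a)/V^0(\cdot|a)$ equals $\varphi_a=(1+at\xi)^\rho$, and $V^0(\cdot|a)/W(\cdot|a)$ equals $(1+\xi)^{-\rho}$. Also, $P(a)$ is proportional to $(1+at)\mathbb E[\varphi_a]$. It follows that $D(V\|W|P)-D^0$ is a positive multiple of

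$$\Delta=\frac12\sum_a(1+at)\Bigl[\operatorname{Ent}(\varphi_a)-\rho\operatorname{Cov}\bigl(\varphi_a,\log(1+\xi)\bigr)\Bigr].$$

For the BSC, $\xi$ takes two values $\pm z$. Jensen's inequality gives $\operatorname{Ent}(\varphi)\le\operatorname{Cov}(\varphi,\log\varphi)$, and so

$$\Delta\le2\rho\Pr[\xi=z]\Pr[\xi=-z]\bigl((1+tz)^\rho-(1-tz)^\rho\bigr)\bigl(\operatorname{artanh}(tz)-t\operatorname{artanh}z\bigr).$$

The last factor is non-positive by convexity, which settles this case.

For a BIMS channel and $\rho=1$, define $\xi_0$ by $\log(1+\xi_0)=\mathbb E[\log(1+\xi)]$. This expectation is the mutual information of $V^0$ with equiprobable inputs, so $0\le\xi_0\le1$.

For every $k>0$ we have $\operatorname{Ent}(\varphi)\le\mathbb E[\varphi\log(\varphi/k)-\varphi+k]$. Taking $k=1+at\xi_0$ and using Taylor's formula, we obtain

$$\Delta\le t^2\,\mathbb E\Bigl[\int_{\xi_0}^\xi(\xi-u)\psi(u)\,du-(\xi-\xi_0)\int_{\xi_0}^\xi\frac{du}{1+u}\Bigr],\qquad\psi(u)=\frac{1-t^2u}{1-t^2u^2}.$$

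Note that $\psi(u)\le1$ for $u\ge0$, and $\psi(u)\le1/(1+u)$ for $u\le0$.

If $\xi\ge\xi_0$, the first term in the bracket is at most $(\xi-\xi_0)^2/2$, and the subtracted term is at least this value.

If $\xi<\xi_0$, we use $\psi(u)\le2/(1+u)$. Chebyshev's integral inequality for an increasing and a decreasing function then gives

$$\int_\xi^{\xi_0}(u-\xi)\frac2{1+u}\,du\le(\xi_0-\xi)\int_\xi^{\xi_0}\frac{du}{1+u}.$$

The bracket is non-positive in both cases, so $\Delta\le0$. ∎
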